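\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\proof[Proof outline]}{\endproof}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-Dimensional Classification with Bounded Abstention Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification with a bounded rate of abstention in high dimension $D$, when the decision regions are only required to be monotone (for uniform inputs on $[0,1]^D$) or convex (for Gaussian inputs). The learner may abstain on a fraction $\delta$ of the inputs, and must come within $\eps$ of the risk of the best such classifier that abstains on a fraction $\delta-\kappa$. We show that the logarithm of the sample complexity is
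\[
\frac{\sqrt D\,\log(2+\kappa/\eps)}{\kappa+\eps}
\]
up to factors polylogarithmic in $D$, as long as this quantity is $o(D/\log D)$. Without a spare budget, $e^{o(D)}$ samples cannot achieve $\eps=D^{-1/2}$. With an arbitrarily small fixed $\kappa>0$, they achieve accuracy $\eps$ if and only if $\log(1/\eps)=o(\sqrt D)$. For monotone regions, a single linear program attains this threshold under arbitrary label noise. The method also applies when no abstention is allowed. It shows that convex sets under the Gaussian distribution are learnable with $\exp(\tilde\Theta(\sqrt D/\eps))$ samples and time, improving the bound $\exp(\tilde O(\sqrt D/\eps^2))$ of Klivans, O'Donnell and Servedio.
\end{abstract}

\section{Introduction}

An abstaining classifier may decline to label an input and pass it on, for instance to a human expert. In the \emph{fixed-cost} model, each abstention is charged a known price. In the \emph{bounded-rate} model, abstentions are free but may be used on at most a fraction $\delta$ of the inputs. The second model describes an expert of limited capacity.

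We ask how much such a budget is worth in high dimensions. Nonparametric guarantees based on smoothness need a number of samples exponential in the dimension $D$. Monotone sets and convex sets are the two classical nonparametric classes that can be learned from $e^{o(D)}$ samples, but only coarsely: an error of $D^{-1/2}$ already takes $e^{\Omega(D)}$ samples. We show that an arbitrarily small constant abstention rate moves this barrier from $D^{-1/2}$ to $e^{-\Theta(\sqrt D)}$, and no further. Abstention at a constant fixed cost leaves the barrier at $D^{-1/2}$.

\paragraph{Prior Work.}
The bounded-rate problem goes back to \citet{chow}, and plug-in rules for it were studied by \citet{denis}. Our starting point is the paper of \citet{sgj}. They describe the Bayes rule for arbitrary distributions and analyze a plug-in classifier under H\"older and margin conditions. Since that classifier is impractical for large $D$, they also propose two convex methods. The first searches over the abstention cost, and has a risk bound when the Bayes rules lie in the class being fitted. The second uses a hinge objective and a hinge constraint, and is only shown to respect the budget.

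Distribution-free results on the trade-off between errors and abstentions include \citet{elyaniv}, \citet{bz} and \citet{kalan}. \citet{jiang} determines the realizable minimax risk of every class at every abstention cost, up to constants. Our two classes have infinite VC dimension, so they are not learnable in the distribution-free sense. Efficient abstaining learners have been obtained from polynomials that approximate the target from one side at \emph{every} point \citep{kanade,goel}. For monotone and convex sets, \citet{rubinfeld} prove $2^{\Omega(D)}$ lower bounds in the related model of testable learning. Our approximations are one-sided only outside a set of small measure, and the degree grows logarithmically as this measure shrinks.

Without abstention, monotone Boolean functions are learnable from $\exp(\tilde O(\sqrt D/\eps))$ samples \citep{bshouty}, and $\exp(\Omega(\sqrt D/\eps))$ samples are needed \citep{blais}. The upper bound extends to noisy labels \citep{feldman} and to continuous product distributions \citep{black}. For convex sets under the Gaussian distribution, \citet{kos} give the bounds $D^{O(\sqrt D/\eps^2)}$ without noise and $D^{O(\sqrt D/\eps^4)}$ with noise, and show that $2^{\Omega(\sqrt D)}$ samples are needed at constant accuracy. \citet{pesenti} improve the exponent in the noisy case to $\tilde O(\sqrt D/\eps^2)$. We know of no earlier bound with exponent $\tilde O(\sqrt D/\eps)$ for convex sets, and of no result for either class in which abstention improves the exponent.

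\paragraph{Contributions.}
\textbf{1)} In Section~\ref{sec:approx}, we construct one-sided polynomial approximations of monotone and convex sets. For convex sets we smooth a convex function that defines the set, rather than its indicator. This avoids the quadratic loss in arguments based on surface area.
\textbf{2)} In Section~\ref{sec:sample}, we use these approximations to bound the sample complexity of the bounded-rate problem under arbitrary label noise (Theorem~\ref{thm:upper}).
\textbf{3)} We prove a lower bound with the same exponent up to logarithmic factors in $D$ (Theorem~\ref{thm:lower}). For a fixed spare budget, the two bounds determine exactly which accuracies are attainable with $e^{o(D)}$ samples (Corollary~\ref{cor:threshold}).
\textbf{4)} In Section~\ref{sec:efficient}, we give a risk bound for a linear program with a hinge objective and a hinge constraint (Theorem~\ref{thm:lp}). We also give a plug-in rule that learns convex sets without abstention in time $\exp(\tilde O(\sqrt D/\eps))$ (Theorem~\ref{thm:plugin}).

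\section{Problem Setup}
\label{sec:setup}

Let $(X,Y)\in\X\times\{-1,1\}$ have distribution $P_{XY}$, with marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. A randomized abstaining classifier is a triple $g=(g_{-1},g_1,g_\Delta)$ of nonnegative functions that sum to one, where $\Delta$ denotes abstention. Its risk and its abstention rate are
\[
R(g)=\E\,g_{-Y}(X),\qquad A(g)=\E\,g_\Delta(X).
\]

\paragraph{Assumptions.}
We work under either of the following assumptions. Each specifies a marginal and a class $\cS$ of Borel sets. Neither restricts the labels.
\begin{enumerate}
\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{($\mathbb{A}$.\arabic{enumi})}
\item\label{A:mono} $P_X$ is uniform on $\X=[0,1]^D$, and $\cS$ is the class of increasing sets: if $x\in K$ and $x'\ge x$ coordinatewise, then $x'\in K$.
\item\label{A:conv} $P_X$ is standard Gaussian on $\X=\mathbb{R}^D$, and $\cS$ is the class of convex sets.
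\end{enumerate}

A \emph{decision region} is a member of $\cS$ or the complement of one. A nested pair $K_1\subset K_2$ in $\cS$ defines the classifier that declares $1$ on $G_1=K_1$, declares $-1$ on $G_{-1}=K_2^c$, and abstains elsewhere. Let $\mathcal G$ be the set of finite mixtures of these classifiers, and put
\[
R^*_t=\inf\{R(g): g\in\mathcal G,\ A(g)\le t\}.
\]
The Bayes rule with budget $t$ is a mixture of two rules that threshold $\eta$ \citep[Theorem~1]{sgj}. So $R_t^*$ is the Bayes risk whenever $\eta$ is increasing under~\ref{A:mono}, or quasi-concave under~\ref{A:conv}.

Given a budget $\delta$, a \emph{spare budget} $\kappa\in[0,\delta]$ and an accuracy $\eps>0$, the goal is to find $\hat g$ with
\begin{equation}
\label{eq:goal}
A(\hat g)\le\delta\qquad\text{and}\qquad R(\hat g)\le R^*_{\delta-\kappa}+\eps .
\end{equation}
For $\kappa=0$, the learner and the benchmark have the same budget, as in \citet{sgj}. For $\kappa=\delta$, the benchmark is the best classifier that never abstains. For $\delta=0$, this is ordinary agnostic learning.

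Let $n^*$ be the smallest number of labelled samples with which some algorithm that knows $P_X$ achieves~\eqref{eq:goal} with probability at least $3/4$, for every $P_{XY}$ with this marginal. Our algorithms for~\eqref{eq:goal} use $n$ labelled samples $(X_j,Y_j)$ and $m$ unlabelled samples $X_j'$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We assume $\delta,\eps\le c_0$ and $D\ge D_0$, where $c_0$ is a sufficiently small and $D_0$ a sufficiently large absolute constant. The results are stated in terms of
\[
k=\frac{\sqrt D\,\log(2+\kappa/\eps)}{\kappa+\eps},
\qquad
\bar k=\begin{cases}
k&\text{under~\ref{A:mono}},\\[2pt]
\dfrac{\sqrt D\,\log(1/\eps)}{\kappa+\eps}&\text{under~\ref{A:conv}}.
\end{cases}
\]
If $\eps\le\kappa^2$, then $\bar k\le 2k$. The inequality $\log(1/\eps)\le\log(2+\kappa/\eps)+\log(1/(\kappa+\eps))$ shows that $\log(1/\eps)\le Ck$ always, and that $\bar k\le Ck\log D$ whenever $k\le D$.

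\section{One-Sided Approximation of the Decision Regions}
\label{sec:approx}

Call a set $I$ an \emph{$(\alpha,\eps)$-inner approximation} of $G$ if
\[
P_X(G\setminus I)\le\alpha\qquad\text{and}\qquad P_X(I\setminus G)\le\eps .
\]
Replacing a decision region by such a set adds at most $\alpha$ to the abstention rate and at most $\eps$ to the risk.

We define a space of polynomials $\V_\ell$ in each setting. Under~\ref{A:mono}, it is spanned by the monomials $x^a$ with $\sum_i\log(a_i+1)\le\ell$. Under~\ref{A:conv}, it consists of the polynomials of total degree at most $\ell$. In both cases its dimension $N_\ell$ satisfies (Appendix~\ref{app:dim})
\begin{equation}
\label{eq:dim}
\log N_\ell\le C\ell\log(2D/\ell)\qquad\text{for }1\le\ell\le D .
\end{equation}

\begin{proposition}
\label{prop:mono}
Assume~\ref{A:mono} and let $0<\alpha\le1/2$. For every decision region $G$ there is a function $f$ with $0\le f\le\one_G$ and $\E(\one_G-f)\le\alpha$ such that, for every $\ell>0$, the orthogonal projection $p$ of $f$ on $\V_\ell$ satisfies
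\[
\|f-p\|_2^2\le\frac{\alpha}{e^{\alpha\ell/\sqrt D}-1}.
\]
If $\ell\ge(\sqrt D/\alpha)\log(1+16\alpha/\eps)$, then $\{p>1/2\}$ is a $(4\alpha+\eps,\eps)$-inner approximation of $G$.
\end{proposition}

\begin{proofoutline}
Multiply each coordinate by an independent Beta variable. This noise moves points only downwards and changes the input distribution very little. Its singular functions are the Legendre polynomials. It is a continuous counterpart of the directed noise operator on the cube \citep[see][]{lifshitz}, and is diagonalized by a classical method \citep[see][]{diaconis}. The details are in Appendix~\ref{app:mono}.
\end{proofoutline}

\begin{proposition}
\label{prop:conv}
Assume~\ref{A:conv}. Let $0<\eps\le\alpha\le1/4$ with $\log(1/\alpha)\le\alpha\sqrt D$, and let $\ell\ge C\sqrt D\log(1/\eps)/\alpha$. Every decision region has a $(C\alpha,\eps)$-inner approximation that is the intersection or the union of two sets of the form $\{p>0\}$, with $p\in\V_\ell$.
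\end{proposition}

\begin{proofoutline}
Write $H_sF(x)=\E F(x+sZ)$, where $Z$ is standard Gaussian. If $F$ is convex, then $s\mapsto H_sF(x)$ is even and convex. Hence, at every point,
\begin{equation}
\label{eq:sandwich}
2H_\sigma F-H_{2\sigma}F\ \le\ F\ \le\ H_\sigma F .
\end{equation}
Both bounds have exponentially small Hermite tails beyond degree $\sigma^{-2}$. If $F$ is the gauge of a convex set, homogeneity makes the mean gap in~\eqref{eq:sandwich} of order $\sigma^2$ rather than $\sigma$. Integrating along rays shows that the undecided region has mass $O(\sigma^2\sqrt D)$, so we can take $\sigma^2=\alpha/\sqrt D$. Facets that pass near the origin or cut it off cannot be handled by a gauge. They have small surface area, and we treat them separately. The details are in Appendix~\ref{app:conv}.
\end{proofoutline}

\section{Classifier with Near-Optimal Exponent}
\label{sec:sample}

Put $\eps_0=\eps/7$ and $\ell=\lceil C\bar k\rceil$. The classifier is built in two steps.

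\paragraph{Step 1: Constrained risk minimization.}
Let $I_1$ and $I_{-1}$ range over the intersections and unions of two sets $\{p>0\}$, $p\in\V_\ell$. Each pair defines the classifier that declares $1$ on $I_1$, declares $-1$ on $I_{-1}\setminus I_1$, and abstains elsewhere. Consider the finite mixtures of these classifiers whose abstention rate on the unlabelled samples is at most $\delta+2\eps_0$. Choose one with the smallest risk on the labelled samples.

\paragraph{Step 2: Restoring the budget.}
To \emph{trim} a classifier $g$ by $s>0$, multiply $g_\Delta$ by $\delta/(\delta+s)$ and add the removed probability to $g_1$. If $A(g)\le\delta+s$, the result has abstention rate at most $\delta$ and risk at most $R(g)+s$. Let $\hat g$ be the output of Step~1 trimmed by $3\eps_0$.

\begin{theorem}
\label{thm:upper}
Assume~\ref{A:mono} or~\ref{A:conv}, and let $\bar k\le c_0D$. If $n,m\ge C(N_\ell+\log(1/\zeta))/\eps^2$, then $\hat g$ satisfies~\eqref{eq:goal} with probability at least $1-\zeta$. In particular,
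\[
\log n^*\le C\,\bar k\log(D/\bar k).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
The construction does not use knowledge of $P_X$. Suppose the true marginal is unknown, but has density at most $\mu_{\max}$ with respect to the measure in~\ref{A:mono} or~\ref{A:conv}. Then both errors of an inner approximation grow by at most the factor $\mu_{\max}$. So Theorem~\ref{thm:upper} still holds, with $\bar k$ evaluated at $(\kappa/\mu_{\max},\eps/\mu_{\max})$.
\end{remark}

\paragraph{Lower Bound.}
The next result holds for every budget $\delta\le c_0$. Since $P_X$ is known, it also holds for any number of unlabelled samples.

\begin{theorem}
\label{thm:lower}
Under~\ref{A:mono} and under~\ref{A:conv},
\[
\log n^*\ge c\,\min\{k,D\}.
\]
This remains true if $\eta$ is required to be increasing, respectively quasi-concave. When $\kappa=\delta$, it remains true if the labels are also required to be noise-free.
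\end{theorem}

\begin{proofoutline}
We remove a Poisson family of very small caps from the input space, adapting the random sets of \citet{talagrand} and \citet{nazarov}. Sets of this kind were used for learning lower bounds by \citet{kos}. We tune the caps so that, on a shell somewhat too heavy for the spare budget, the probability of being removed stays between about $\eps/(\kappa+\eps)$ and $1/2$. This is possible with caps of mass $e^{-ck}$. A smaller sample misses almost all of them, so the learner errs at rate about $\eps/(\kappa+\eps)$ or more wherever it predicts in the shell. The details are in Appendix~\ref{app:lower}.
\end{proofoutline}

Since $t\log(1/t)\to0$ as $t\to0$, the two theorems locate the point at which the sample complexity becomes exponential.

\begin{corollary}
\label{cor:threshold}
Assume~\ref{A:mono} or~\ref{A:conv}. Fix $\delta$ and $\kappa$, let $D\to\infty$, and let $\eps$ depend on $D$.
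\begin{enumerate}
\item If $\kappa>0$, then $n^*=e^{o(D)}$ if and only if $\log(1/\eps)=o(\sqrt D)$.
\item If $\kappa=0$, then $n^*=e^{o(D)}$ requires $\eps\sqrt D\to\infty$. This condition is sufficient under~\ref{A:mono}, and $\eps\sqrt D/\log D\to\infty$ is sufficient under~\ref{A:conv}.
\end{enumerate}
\end{corollary}

\begin{remark}
A constant abstention cost $\lambda\in(0,1/2)$ gives no such gain. With noise-free labels from a set in $\cS$, a fixed-cost excess risk of $\eps$ forces $R\le\eps$ and $A\le\eps/\lambda$. Theorem~\ref{thm:lower} with $\kappa=\delta=\eps/\lambda$ then requires $e^{\Omega(D)}$ samples at $\eps=D^{-1/2}$. At the other extreme, letting $\eps\to0$ shows that making no errors at all requires $e^{\Omega(D)}$ samples, even with a constant budget.
\end{remark}

\section{Computationally Efficient Algorithms}
\label{sec:efficient}

Step~1 above is not a convex problem. We now give two procedures whose running time is polynomial in the dimension $N_\ell$ of the space they use.

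\subsection{Linear Program with a Hinge Constraint}

Let $\psi_1,\dots,\psi_{N_\ell}$ be the orthonormal Legendre or Hermite basis of $\V_\ell$, and let $\mathcal B=\{\sum_i b_i\psi_i:\max_i|b_i|\le1\}$. Write $t_+=\max\{t,0\}$.

\medskip\noindent\textbf{Algorithm 1:} With $\eps_0=\eps/11$, solve the linear program
\begin{equation}
\label{eq:lp}
\begin{aligned}
\min_{u,v\in\mathcal B}\quad&\frac1n\sum_{j=1}^n\Big(\one_{\{Y_j=-1\}}u(X_j)_++\one_{\{Y_j=1\}}v(X_j)_+\Big)\\
\text{subject to}\quad&\frac1m\sum_{j=1}^m\big(1-u(X'_j)-v(X'_j)\big)_+\le\delta+4\eps_0 .
\end{aligned}
\end{equation}
Set $(g_1,g_{-1})=(u_+,v_+)/\max\{1,u_++v_+\}$, abstain with the remaining probability, and trim this classifier by $5\eps_0$.

\begin{theorem}
\label{thm:lp}
Let
\[
\ell=\Big\lceil C\,\frac{\sqrt D\log(1/\eps)}{\kappa+\eps}\Big\rceil\ \text{ under~\ref{A:mono}},
\qquad
\ell=\Big\lceil C\,\frac{\sqrt D\log^2(1/\eps)}{(\kappa+\eps)^2}\Big\rceil\ \text{ under~\ref{A:conv}}.
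\]
If $n,m\ge(CN_\ell/(\eps\zeta))^2$, then the output of Algorithm~1 satisfies~\eqref{eq:goal} with probability at least $1-\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:lp}. For fixed $\kappa>0$ under~\ref{A:mono}, the running time is $e^{o(D)}$ whenever any algorithm can succeed with $e^{o(D)}$ samples. Under~\ref{A:conv}, it is $e^{o(D)}$ whenever $\log(1/\eps)=o(D^{1/4})$.

\begin{remark}
Program~\eqref{eq:lp} combines polynomial regression \citep{kkms,kanade} with a convex constraint, as in \citet{rigollet} and the baseline method of \citet{sgj}. The latter was observed to leave much of its budget unused. Here $u$ and $v$ are read as probabilities. Both surrogates are then exact when $u,v\ge0$ and $u+v\le1$, so no constant factor is lost in the risk or in the budget.
\end{remark}

\subsection{Plug-in Classifier for Convex Sets}

Finally, consider the classical problem in which $\delta=0$, and $Y=1$ exactly when $X$ lies in an unknown convex set $K$.

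\medskip\noindent\textbf{Algorithm 2:} Put $\alpha=c\eps/\sqrt{\log(1/\eps)}$, $\sigma^2=\alpha/\sqrt D$, $\rho=\sqrt{1-\sigma^2}$, $\ell=\lceil3\sigma^{-2}\log(1/\alpha)\rceil$ and $n=\lceil N_\ell/\alpha^3\rceil$. Compute
\[
\hat U=\sum_{i=1}^{N_\ell}\rho^{\deg\psi_i}\Big(\frac1n\sum_{j=1}^n\one_{\{Y_j=1\}}\psi_i(X_j)\Big)\psi_i .
\]
Declare $1$ at $x$ if $\hat U(x/\rho)>1/2+\alpha/12$, and $-1$ otherwise.

\begin{theorem}
\label{thm:plugin}
Assume~\ref{A:conv} and $\eps\sqrt D\ge C\log^{3/2}(1/\eps)$. For every convex $K$, Algorithm~2 has risk at most $\eps$ with probability at least $3/4$. Its sample size and running time are $D^{O(\sqrt D\log^{3/2}(1/\eps)/\eps)}$.
\end{theorem}

The proof is in Appendix~\ref{app:plugin}. By Theorem~\ref{thm:lower} with $\kappa=\delta=0$, every algorithm needs $\exp(c\sqrt D/\eps)$ samples in this range.

\begin{remark}
Three gaps remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by the factor $\log(D/\bar k)$, which is also present in the bounds without abstention cited above. Under~\ref{A:conv} with $\eps>\kappa^2$, they may differ by a further factor $\bar k/k=O(\log D)$. For convex regions with noise or abstention, our efficient algorithm has a larger exponent than Theorem~\ref{thm:upper}.
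\end{remark}

\appendix

\section{Deferred Proofs from Section~\ref{sec:approx}}

\subsection{Proof of the Dimension Bound~\eqref{eq:dim}}
\label{app:dim}

Under~\ref{A:conv}, $N_\ell\le(e(D+\ell)/\ell)^\ell\le(2eD/\ell)^\ell$. Under~\ref{A:mono}, for every $s\ge2$,
\[
N_\ell\le e^{s\ell}\sum_a\prod_i(a_i+1)^{-s}=e^{s\ell}\Big(\sum_{j\ge1}j^{-s}\Big)^D\le e^{s\ell}(1+3\cdot2^{-s})^D .
\]
Taking $s=2+\log_2(D/\ell)$ gives $\log N_\ell\le\ell(3+\log_2(D/\ell))$. \qed

\subsection{Proof of Proposition~\ref{prop:mono}}
\label{app:mono}

The reflection $x_i\mapsto1-x_i$ of all coordinates preserves $P_X$ and $\V_\ell$, so we may assume that $G$ is increasing. Put $\tau=\alpha/(2\sqrt D)\le1/4$.

\paragraph{The noise.}
In one coordinate, let $(\xi',\xi-\xi',1-\xi)$ have the Dirichlet distribution with parameters $(1-\tau,\tau,1)$. Then $\xi'\le\xi$, the variable $\xi$ is uniform, and $\xi'\sim\mathrm{Beta}(1-\tau,1+\tau)$. The square of the density of $\xi'$ has integral
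\[
\frac{B(1-2\tau,1+2\tau)}{B(1-\tau,1+\tau)^2}=\frac{\tan\pi\tau}{\pi\tau}\le1+5\tau^2 .
\]
So the relative entropy of $\xi'$ with respect to $\xi$ is at most $5\tau^2$.

Let $(X,X')$ have independent coordinates distributed as $(\xi,\xi')$, and let $\nu$ be the law of $X'$. By Pinsker's inequality, the total variation distance between $\nu$ and $P_X$ is at most $2\tau\sqrt D=\alpha$. Define $T:L^2(\nu)\to L^2(P_X)$ by $Th(x)=\E[h(X')\mid X=x]$, and put $f=T\one_G$. Since $X'\le X$ and $G$ is increasing, $0\le f\le\one_G$. Moreover, $\E f=\nu(G)\ge P_X(G)-\alpha$.

\paragraph{The spectrum.}
In one coordinate, $\xi'/\xi\sim\mathrm{Beta}(1-\tau,\tau)$ is independent of $\xi$, and $(1-\xi)/(1-\xi')\sim\mathrm{Beta}(1,\tau)$ is independent of $\xi'$. Hence
\[
\E[\xi'^{\,j}\mid\xi]=\xi^j\prod_{i=1}^j\frac{i-\tau}{i},
\qquad
\E[(1-\xi)^j\mid\xi']=(1-\xi')^j\prod_{i=1}^j\frac{i}{i+\tau}.
\]
The one-dimensional operator $TT^*$ is self-adjoint and therefore, as it preserves the polynomials of degree at most $j$ for each $j$, has the Legendre polynomials as eigenfunctions. Comparing leading coefficients, its eigenvalue in degree $j$ is
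\[
\prod_{i=1}^j\frac{i-\tau}{i+\tau}\le\exp\Big(-2\tau\sum_{i=1}^j\frac1i\Big)\le(j+1)^{-2\tau}.
\]
Thus the orthonormal product Legendre polynomials $L_a$ satisfy $TT^*L_a=\lambda_aL_a$, with $0<\lambda_a\le\prod_i(a_i+1)^{-2\tau}$. The index set defining $\V_\ell$ is closed downwards, so $\V_\ell$ is spanned by the $L_a$ with $a$ in this set. For all other $a$ we have $\lambda_a\le e^{-2\tau\ell}$.

\paragraph{The tail.}
The functions $e_a=T^*L_a/\sqrt{\lambda_a}$ are orthonormal in $L^2(\nu)$. With $b_a=\ip{\one_G}{e_a}_\nu$ we have $\ip{f}{L_a}=\sqrt{\lambda_a}\,b_a$. By Bessel's inequality,
\[
\sum_a(1-\lambda_a)b_a^2\le\nu(G)-\|f\|_2^2=\E f(1-f)\le\E(\one_G-f)\le\alpha .
\]
It follows that
\[
\|f-p\|_2^2=\sum_{L_a\notin\V_\ell}\lambda_ab_a^2\le\frac{\alpha}{e^{2\tau\ell}-1},
\]
which is the first claim. Under the stated condition on $\ell$, this is at most $\eps/16$, so $P_X(|f-p|\ge1/4)\le\eps$. Outside this event, $p>1/2$ implies $f>0$, and hence $x\in G$. Also outside this event, $p\le1/2$ implies $f<3/4$. Markov's inequality gives $P_X(G\cap\{f<3/4\})\le4\alpha$, which proves the second claim. \qed

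\subsection{Proof of Proposition~\ref{prop:conv}}
\label{app:conv}

Fix $0<\alpha\le1/4$ with $\log(1/\alpha)\le\alpha\sqrt D$, and put
\[
\sigma^2=\alpha/\sqrt D,\qquad r^2=\alpha\sqrt D,\qquad\theta=\alpha\sigma .
\]
Then $r\ge1$, $\sigma r=\alpha$, $\sigma\le\alpha$ and $\theta/r=\sigma^2$. For a convex Lipschitz function $F$, write
\[
F^+=H_\sigma F,\qquad F^-=2H_\sigma F-H_{2\sigma}F,\qquad W=H_{2\sigma}F-F .
\]
The function $s\mapsto H_sF(x)$ is even and convex, and so is nondecreasing for $s\ge0$. Therefore $W\ge0$ and
\begin{equation}
\label{eq:chain}
F-W\le F^-\le F\le F^+\le F+W .
\end{equation}
By a \emph{polytope} we mean a finite intersection of closed halfspaces.

\begin{lemma}
\label{lem:split}
Let $K$ be a polytope with $P_X(K)\ge\alpha$. There are convex $1$-Lipschitz functions $F_1,F_2$ with $K=\{F_1\le0\}\cap\{F_2\le0\}$ such that
\begin{enumerate}
\item[(a)] $P_X(|F_1|\le W_1+2\theta)\le106\alpha$;
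\item[(b)] $P_X(W_2>\sigma)\le5\alpha$, and $P_X(|F_2|\le s)\le6rs$ for $0<s\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=\bigcap_i\{x:\ip{x}{\nu_i}\le h_i\}$ with distinct unit vectors $\nu_i$. Define
\[
\varphi(x)=\max\Big\{0,\max_{i:\,h_i>r}\frac{\ip{x}{\nu_i}}{h_i}\Big\},\quad
F_1=r(\varphi-1),\quad
F_2(x)=\max_{i:\,h_i\le r}\big(\ip{x}{\nu_i}-h_i\big).
\]
If no $h_i$ is at most $r$, take $F_2\equiv-1$, for which (b) is trivial. Both functions are convex and $1$-Lipschitz, and they define $K$ as stated. Since $P_X(F_j\le0)\ge\alpha$, Gaussian concentration gives
\begin{equation}
\label{eq:mean}
\E F_j(X)\le\sqrt{2\log(1/\alpha)}\le\sqrt2\,r,\qquad\text{and hence}\qquad\E\varphi(X)\le3 .
\end{equation}

\emph{Proof of (a).} Put $w=H_{2\sigma}\varphi-\varphi=W_1/r$. The event in question is $|\varphi(X)-1|\le w(X)+2\sigma^2$. The function $\varphi$ is subadditive and positively homogeneous, so $\varphi(tx+z)-\varphi(tx)\le\varphi(x+z)-\varphi(x)$ for $t\ge1$. Thus $w$ is nonincreasing along rays from the origin.

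Write $X=|X|\omega$, where $|X|$ and $\omega$ are independent. By Chebyshev's inequality, $P(|X|<\sqrt D/2)\le4/D\le4\alpha$. When $|X|\ge\sqrt D/2$, the event implies
\[
\big|\,|X|\varphi(\omega)-1\big|\le s(\omega),\qquad\text{where }s(\omega)=w(\sqrt D\,\omega/2)+2\sigma^2 .
\]
Fix $\omega$. If $s(\omega)\le1/2$, this confines $\log|X|$ to an interval of length at most $3s(\omega)$. The maximum of the density of $\log|X|$ is $2(D/(2e))^{D/2}/\Gamma(D/2)$, which is at most $\sqrt D$ by Stirling's bound. So the displayed event has conditional probability at most $3\sqrt D\,s(\omega)$. This bound is trivially true when $s(\omega)>1/2$.

It remains to bound $\E s(\omega)$. The event $|X|\le2\sqrt D$ is independent of $\omega$ and has probability at least $3/4$. On it, $w(\sqrt D\,\omega/2)\le w(X/4)$. By homogeneity and~\eqref{eq:mean},
\[
\E\,w(\sqrt D\,\omega/2)\le\tfrac43\,\E\,w(X/4)
=\tfrac43\Big(\sqrt{\tfrac1{16}+4\sigma^2}-\tfrac14\Big)\E\varphi(X)\le32\sigma^2 .
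\]
The total probability is at most $4\alpha+3\sqrt D\cdot34\sigma^2=106\alpha$.

\emph{Proof of (b).} Let $t=\sqrt{1+4\sigma^2}\le1+2\sigma^2$. All the offsets in $F_2$ are at most $r$, so $F_2(tx)\le tF_2(x)+(t-1)r$. By~\eqref{eq:mean},
\[
\E W_2(X)=\E F_2(tX)-\E F_2(X)\le2\sigma^2(1+\sqrt2)r\le5\sigma\alpha .
\]
Markov's inequality gives the first claim.

For the second claim we use an argument of \citet{nazarov}. Let $\Phi$ be the standard normal distribution function. Fix $u\in\mathbb R$. For each $i$ with $h_i\le r$, let $X^{(i)}$ be the orthogonal projection of $X$ on the hyperplane $\ip{x}{\nu_i}=h_i+u$, and put $\pi_i=P(F_2(X^{(i)})\le u)$. Since $X^{(i)}$ is independent of $\ip{X}{\nu_i}$, the density of $F_2(X)$ at $u$ is $\sum_i\Phi'(h_i+u)\pi_i$.

On the event that $F_2(X^{(i)})\le u$ and $\ip{X}{\nu_i}>h_i+u$, the nearest point of $\{F_2\le u\}$ to $X$ is $X^{(i)}$, and $X-X^{(i)}$ has direction $\nu_i$. These events are therefore disjoint, so $\sum_i(1-\Phi(h_i+u))\pi_i\le1$. Since $\Phi'(z)\le(1+z_+)(1-\Phi(z))$, the density at $u$ is at most $1+r+|u|$. This is at most $3r$ for $|u|\le r$.
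\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Suppose first that $K$ is a polytope with $P_X(K)\ge\alpha$, and take $F_1,F_2$ from Lemma~\ref{lem:split}. Since $\sigma+2\theta\le2\sigma\le r$, the lemma gives
\begin{equation}
\label{eq:undecided}
P_X\big(|F_j|\le W_j+2\theta\ \text{ for some }j\big)\le123\alpha .
\end{equation}

\emph{Truncation.} Let $T_\rho$ be the Ornstein--Uhlenbeck operator, which multiplies the Hermite component of degree $i$ by $\rho^i$. Let $F$ be $1$-Lipschitz and $s\in\{\sigma,2\sigma\}$. Then $H_sF=T_\rho\tilde F$, where $\rho=(1+s^2)^{-1/2}$ and $\tilde F(x)=F(x/\rho)$. The Hermite components $\tilde F^{(i)}$ satisfy $\sum_ii\|\tilde F^{(i)}\|_2^2=\E|\nabla\tilde F|^2\le\rho^{-2}$. For an integer $\ell\ge\sigma^{-2}$, the squared distance from $H_sF$ to $\V_\ell$ is therefore at most
\[
\rho^{2\ell}/\ell\le\sigma^2e^{-\sigma^2\ell/2}.
\]
Let $p_j^\pm$ be the projection of $F_j^\pm$ on $\V_\ell$. By Chebyshev's inequality,
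\[
P_X\big(|F_j^\pm-p_j^\pm|\ge\theta\big)\le9\alpha^{-2}e^{-\sigma^2\ell/2}\le\eps/4 ,
\]
where the last step uses $\eps\le\alpha\le1/4$ and $\ell\ge C\sigma^{-2}\log(1/\eps)$.

\emph{The approximations.} Define
\[
I=\{p_1^+<-\theta\}\cap\{p_2^+<-\theta\},\qquad I'=\{p_1^->\theta\}\cup\{p_2^->\theta\}.
\]
Outside a set of mass $\eps/2$, we have $|F_j^+-p_j^+|<\theta$ for both $j$. There, by~\eqref{eq:chain}, a point of $I$ has $F_j\le F_j^+<0$ for both $j$, and so lies in $K$. A point of $K\setminus I$ has $F_j\le0$ and $F_j^+>-2\theta$ for some $j$, and so lies in the event~\eqref{eq:undecided}. Thus $I$ is a $(C\alpha,\eps/2)$-inner approximation of $K$.

Similarly, outside a set of mass $\eps/2$, a point of $I'$ has $F_j\ge F_j^->0$ for some $j$, and so lies in $K^c$. A point of $K^c\setminus I'$ has $F_j>0$ and $F_j^-<2\theta$ for some $j$, and so lies in the event~\eqref{eq:undecided}. Thus $I'$ is a $(C\alpha,\eps/2)$-inner approximation of $K^c$.

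\emph{General convex sets.} The boundary of a convex set $K$ is null, and its closure is a countable intersection of closed halfspaces. So there is a polytope $K'\supset K$ with $P_X(K'\setminus K)\le\eps/2$. If $P_X(K')\ge\alpha$, the sets $I$ and $I'$ built for $K'$ are $(C\alpha,\eps)$-inner approximations of $K$ and $K^c$. Otherwise, increase all the offsets of $K'$ until its mass equals $\alpha$. Then use the empty set for $K$, and the set $I'$ of the enlarged polytope for $K^c$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:sample}}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Put $\alpha_1=(\kappa+\eps_0)/2$. We first check that every decision region has an $(\alpha_1,\eps_0)$-inner approximation of the form used in Step~1. Under~\ref{A:mono}, apply Proposition~\ref{prop:mono} with parameters $\alpha_1/8$ and $\eps_0/4$. Under~\ref{A:conv}, apply Proposition~\ref{prop:conv} with parameters $\alpha=\alpha_1/C$ and $\min\{\eps_0,\alpha\}$. Its hypothesis $\log(1/\alpha)\le\alpha\sqrt D$ follows from $\bar k\le c_0D$ when $c_0$ is small. In both cases the required value of $\ell$ is at most $C\bar k$.

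Take any $g\in\mathcal G$ with $A(g)\le\delta-\kappa$, and replace the two decision regions of each of its components by their approximations. The resulting mixture $g'$ satisfies
\[
R(g')\le R(g)+2\eps_0,\qquad A(g')\le A(g)+2\alpha_1\le\delta+\eps_0 .
\]

The sets $\{p>0\}$, $p\in\V_\ell$, have VC dimension at most $N_\ell$. The error sets and abstention sets of the classifiers in Step~1 are Boolean combinations of at most four such sets and the label, so they have VC dimension at most $CN_\ell$. By uniform convergence, with probability at least $1-\zeta$, all their empirical risks and abstention rates are within $\eps_0$ of the true values. By linearity, the same holds for mixtures.

On this event $g'$ is feasible in Step~1. The output of that step therefore has abstention rate at most $\delta+3\eps_0$ and risk at most $R(g)+4\eps_0$. After trimming, $A(\hat g)\le\delta$ and $R(\hat g)\le R(g)+7\eps_0$. Taking the infimum over $g$ gives~\eqref{eq:goal}. The bound on $n^*$ follows from~\eqref{eq:dim} and $\log(1/\eps)\le C\bar k$. \qed

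\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $d=D-1$, and let $\mu$ be the law of the first $d$ coordinates. A \emph{cap} is a set in these coordinates whose complement is increasing under~\ref{A:mono}, or convex under~\ref{A:conv}.

\begin{lemma}
\label{lem:caps}
Let $0<\alpha\le1/100$ and $0<\beta\le1/4$, and suppose that $h=\sqrt d\log(1/\beta)/\alpha\le d$. There are a random cap $B$ of deterministic mass $\mu(B)=p\le e^{-ch}$, a number $M>0$, and a set $\Sigma$ with $\mu(\Sigma)\ge8\alpha$, such that the function $q(y)=M\cdot P(y\in B)$ satisfies
\[
\beta\le q\le1/2\ \text{ on }\Sigma,\qquad\text{and}\qquad\mu(q\le1/2)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Note that $h\ge\sqrt d$ and $\alpha\sqrt d\ge1$, and recall that $d$ is large. In both constructions, $q$ is a nondecreasing function of one statistic. We choose $M$ so that $q=1/2$ at a median of this statistic, and take for $\Sigma$ a shell just below the median. Since $\sqrt\beta/2\ge\beta$, it suffices to show that $\log q$ varies by at most $\frac12\log(1/\beta)$ on $\Sigma$.

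\emph{Monotone sets.} Let $J$ be a uniformly random set of $w=\lfloor h/1300\rfloor$ coordinates, and let $B=\{y:y_i\le1/2\text{ for all }i\in J\}$. Then $p=2^{-w}$. With $s(y)=|\{i:y_i\le1/2\}|$, the value $q(y)$ is proportional to $\binom{s(y)}{w}$. Put $s_1=\lceil d/2\rceil$, $j=\lceil80\alpha\sqrt d\rceil\le81\alpha\sqrt d$ and $\Sigma=\{s_1-j\le s\le s_1\}$. By the local limit theorem, $s$ takes each integer value within $\sqrt d$ of $d/2$ with probability at least $1/(10\sqrt d)$. Hence $\mu(\Sigma)\ge8\alpha$. Finally,
\[
\binom{s_1-j}{w}\Big/\binom{s_1}{w}=\prod_{i=0}^{w-1}\Big(1-\frac{j}{s_1-i}\Big)\ge\Big(1-\frac{4j}{d}\Big)^w\ge e^{-8jw/d}\ge\sqrt\beta .
\]

\emph{Convex sets.} Let $B=\{y:\ip{y}{\nu}>a\}$, where $\nu$ is uniform on the unit sphere and $a^2=c_1h$ for a small absolute constant $c_1$. Then $p\le e^{-a^2/2}$. The value $q(y)$ is proportional to $\Psi(a/|y|)$, where $\Psi(t)=\int_t^\infty(1-s^2)_+^{(d-3)/2}\,ds$. Let $\varrho_1$ be the median of $|y|$, and put $\varrho_0=\varrho_1-80\alpha$ and $\Sigma=\{\varrho_0\le|y|\le\varrho_1\}$. The density of $|y|-\sqrt d$ converges locally uniformly to that of $N(0,1/2)$. So the density of $|y|$ is at least $1/10$ on $[\varrho_1-1,\varrho_1]$, and $\mu(\Sigma)\ge8\alpha$.

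For $d^{-1/2}\le t\le1/2$, the interval $[t,t+1/(dt)]$ lies below $\min\{2t,3/4\}$. On it, the integrand of $\Psi$ decreases by a factor of at most $e^5$. Thus $-\Psi'(t)/\Psi(t)\le e^5d\cdot t$. Both $a/\varrho_0$ and $a/\varrho_1$ lie in $[d^{-1/2},1/2]$, so
\[
\log\frac{\Psi(a/\varrho_1)}{\Psi(a/\varrho_0)}\le\frac{e^5}{2}\,d\,a^2(\varrho_0^{-2}-\varrho_1^{-2})\le\frac{Ca^2\alpha}{\sqrt d}=Cc_1\log(1/\beta).
\]
This is at most $\frac12\log(1/\beta)$ when $c_1$ is small.
\end{proof}

\begin{lemma}
\label{lem:var}
Consider a Poisson process of caps, each of mass $p$, with finite intensity measure $\Lambda$. Let $Q$ be the set of points that lie in no cap. For every measurable $f$ with $|f|\le1$, we have $\operatorname{Var}\int_Qf\,d\mu\le p$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality for Poisson processes \citep[Chapter~18]{last} bounds the variance of a functional by the $\Lambda$-integral of its expected squared change when one point is added. Adding a cap $B$ changes the integral by at most $\mu(B\cap Q)\le p$. With $t(y)=\Lambda\{B:y\in B\}$, the variance is therefore at most
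\[
p\int\E\mu(B\cap Q)\,\Lambda(dB)=p\int t(y)e^{-t(y)}\,d\mu(y)\le p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\alpha=\kappa+12\eps$, $\beta=3\eps/\alpha\le1/4$ and $h=\sqrt d\log(1/\beta)/\alpha$. Then $ck\le h\le Ck$. We show that $n^*\ge e^{ch}$ when $h\le d$. This suffices. Indeed, if $h>d$, we can increase $\eps$ until $h=d$, because $h$ is continuous in $\eps$ and is $O(\sqrt d)$ at $\eps=c_0$. Increasing $\eps$ does not increase $n^*$.

Take $B,M,p,q,\Sigma$ from Lemma~\ref{lem:caps}. Since $\log(1/\eps)=\log(1/\beta)+\log(3/\alpha)\le4h/\sqrt d$, we have $p\le\eps^2/8$ for large $d$.

\emph{A random problem.} Draw a Poisson process of caps whose intensity is $M$ times the law of $B$, and let $Q$ be the uncovered set. Its mean mass is $v=\int e^{-q}d\mu\ge\frac12e^{-1/2}$. Put $b=(\delta-\kappa)/(v+\eps)$, which is at most $1/2$. For an input $x$, let $y$ be its first $d$ coordinates and let $t\in[0,1]$ be the quantile of its last coordinate. Define
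\[
\eta(x)=\begin{cases}
1&\text{if }y\in Q\text{ and }t\ge b,\\
1/2&\text{if }y\in Q\text{ and }t<b,\\
0&\text{if }y\notin Q.
\end{cases}
\]
All superlevel sets of $\eta$ belong to $\cS$. If $\kappa=\delta$, then $b=0$ and the labels are noise-free.

By Lemma~\ref{lem:var}, the event $\Omega_1=\{|\mu(Q)-v|\le\eps\}$ has probability at least $1-p/\eps^2$. On $\Omega_1$, the set $\{\eta=1/2\}$ has mass between $\delta-\kappa-\eps$ and $\delta-\kappa$, so $R^*_{\delta-\kappa}=0$. A classifier satisfying~\eqref{eq:goal} then predicts on a mass of at most $2\eps$ within this set. Consequently, on $\Omega_1$, \eqref{eq:goal} implies
\begin{equation}
\label{eq:success}
R(\hat g)\le\eps\qquad\text{and}\qquad\int_{\{t\ge1/2\}}\hat g_\Delta\,dP_X\le\kappa+3\eps\le\alpha .
\end{equation}

\emph{What the sample reveals.} Fix an algorithm that uses $n$ labelled samples. Call a cap \emph{hit} if it contains the $y$-part of one of their inputs. Let $\mathcal F$ be generated by the inputs, the fair coins used for noisy labels, the randomness of the algorithm, and the hit caps of the process. The output $\hat g$ is $\mathcal F$-measurable. Given $\mathcal F$, the remaining caps form a Poisson process whose intensity is restricted to the caps that are not hit.

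Let $q'(y)\le q(y)$ be the restricted intensity of the caps containing $y$. A fixed cap is hit with probability at most $np$, so $\E[q(y)-q'(y)]\le np\,q(y)$. Call $y\in\Sigma$ \emph{unresolved} if $q'(y)\ge q(y)/2$ and $y$ lies in no hit cap of the process. The first condition fails with probability at most $2np$, and the second with probability at most $np\,q(y)\le np$. Let $\Omega_2\in\mathcal F$ be the event that at least three quarters of the mass of $\Sigma$ is unresolved. By Markov's inequality, $P(\Omega_2)\ge1-12np$.

\emph{The errors.} Let $O$ be the set of inputs with $y$ unresolved and $t\ge1/2$. On $\Omega_2$ we have $P_X(O)\ge3\alpha$. At a point of $O$, the label is $1$ exactly when $y\in Q$. Given $\mathcal F$, this has probability $e^{-q'(y)}\in[e^{-1/2},e^{-\beta/2}]$, so each label has conditional probability at least $\beta/3$. Put
\[
L=\int_O\big(\hat g_1\one_{\{y\notin Q\}}+\hat g_{-1}\one_{\{y\in Q\}}\big)\,dP_X\le R(\hat g).
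\]
Suppose that $\Omega_2$ and the second inequality in~\eqref{eq:success} hold. Both are $\mathcal F$-measurable conditions, and they give $\E[L\mid\mathcal F]\ge(3\alpha-\alpha)\beta/3=2\eps$. Lemma~\ref{lem:var}, applied to the remaining caps, gives $\operatorname{Var}(L\mid\mathcal F)\le p$. Hence $P(L\le\eps\mid\mathcal F)\le p/\eps^2$.

Averaged over the random problem, the algorithm thus succeeds with probability at most $2p/\eps^2+12np\le1/4+12np$. Success probability $3/4$ requires $n\ge1/(24p)\ge e^{ch}$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:efficient}}

\subsection{Proof of Theorem~\ref{thm:lp}}
\label{app:lp}

Put $\alpha_1=(\kappa+\eps_0)/2$, where now $\eps_0=\eps/11$.

\begin{lemma}
\label{lem:bounded}
With $\ell$ as in Theorem~\ref{thm:lp}, every decision region $G$ admits a function $f_G:\X\to[0,1]$ at $L^2$ distance at most $\eps_0$ from $\V_\ell$ such that
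\[
\E[f_G\one_{G^c}]\le\eps_0\qquad\text{and}\qquad\E[(1-f_G)\one_G]\le\alpha_1 .
\]
\end{lemma}

\begin{proof}
Under~\ref{A:mono}, this is the first part of Proposition~\ref{prop:mono} with $\alpha=\alpha_1$.

Under~\ref{A:conv}, let $K\neq\mathbb R^D$ be convex; the case $K=\mathbb R^D$ is trivial. Choose a polytope $\{F\le0\}\supset K$ whose mass exceeds that of $K$ by at most $\eps_0/8$, where $F(x)=\max_i(\ip{x}{\nu_i}-h_i)$ with unit vectors $\nu_i$. For almost every $u$, the density of $F(X)$ at $u$ is the Gaussian surface area of $\{F\le u\}$. Every convex set has Gaussian surface area at most $4D^{1/4}$ \citep{ball}. With $s=\alpha_1/(16D^{1/4})$, this gives $P_X(|F|\le s)\le\alpha_1/2$.

Let $X_u=X\cos u+Z\sin u$, and put $t=s/\sqrt{2\log(8/\eps_0)}$. We use the Maurey--Pisier rotation argument. We have $F(X_t)-F(X)=\int_0^t\ip{\nabla F(X_u)}{\dot X_u}\,du$, where $\dot X_u$ is standard Gaussian and independent of $X_u$. Jensen's inequality gives $\E e^{z(F(X_t)-F(X))}\le e^{z^2t^2/2}$ for all real $z$. So each of the two events $\pm(F(X_t)-F(X))\ge s$ has probability at most $\eps_0/8$. Define
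\[
f_K(x)=P(F(X_t)\le-s\mid X=x),\qquad f_{K^c}(x)=P(F(X_t)>s\mid X=x).
\]
For $G\in\{K,K^c\}$, the bounds above give $\E[f_G\one_{G^c}]\le\eps_0/4$ and $\E[(1-f_G)\one_G]\le\alpha_1/2+\eps_0/4\le\alpha_1$. Finally, $f_G$ is the image of an indicator under $T_{\cos t}$. Its distance from $\V_\ell$ is therefore at most $(\cos t)^\ell\le e^{-\ell t^2/2}\le\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\tilde R(u,v)$ and $\tilde A(u,v)$ be the expectations of the objective and of the constraint function in~\eqref{eq:lp}. The classifier $g$ obtained from $(u,v)$ before trimming has $g_1\le u_+$, $g_{-1}\le v_+$ and $g_\Delta=(1-u_+-v_+)_+\le(1-u-v)_+$. So its risk is at most $\tilde R(u,v)$ and its abstention rate is at most $\tilde A(u,v)$.

Conversely, let $g\in\mathcal G$ be deterministic, with regions $G_1$ and $G_{-1}$. Let $u$ and $v$ be the projections of $f_{G_1}$ and $f_{G_{-1}}$ on $\V_\ell$. They have $L^2$ norm at most one, so they lie in $\mathcal B$. We have the pointwise bound
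\[
(1-f_{G_1}-f_{G_{-1}})_+\le g_\Delta+(1-f_{G_1})\one_{G_1}+(1-f_{G_{-1}})\one_{G_{-1}} .
\]
Together with Lemma~\ref{lem:bounded}, it yields
\begin{equation}
\label{eq:surrogate}
\tilde R(u,v)\le R(g)+4\eps_0,\qquad\tilde A(u,v)\le A(g)+2\alpha_1+2\eps_0 .
\end{equation}
By convexity, every mixture $g\in\mathcal G$ also has a pair $(u,v)\in\mathcal B^2$ satisfying~\eqref{eq:surrogate}. If $A(g)\le\delta-\kappa$, then $\tilde A(u,v)\le\delta+3\eps_0$.

Since $\E\psi_i^2=1$, the Rademacher complexity of $\mathcal B$ on $n$ samples is at most $N_\ell/\sqrt n$. By symmetrization and contraction, the expected uniform deviations of the objective and of the constraint function are at most $CN_\ell/\sqrt n$ and $CN_\ell/\sqrt m$. By Markov's inequality, both deviations are at most $\eps_0$ with probability at least $1-\zeta$.

On this event the pair above is feasible. The solution of~\eqref{eq:lp} therefore has $\tilde A\le\delta+5\eps_0$ and $\tilde R\le R^*_{\delta-\kappa}+6\eps_0$. Trimming by $5\eps_0$ gives~\eqref{eq:goal}.
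\end{proof}

\subsection{Proof of Theorem~\ref{thm:plugin}}
\label{app:plugin}

We may assume that $K$ is closed. The hypothesis on $\eps$ ensures $\log(1/\alpha)\le\alpha\sqrt D$, so the notation and results of Appendix~\ref{app:conv} apply. Put $u=H_\sigma\one_K$. A point outside $K$ is separated from $K$ by a hyperplane, so $u\le1/2$ on $K^c$. We claim that
\begin{equation}
\label{eq:majority}
P_X\big(K\cap\{u<1/2+\alpha/6\}\big)\le C\alpha\sqrt{\log(1/\alpha)} .
\end{equation}
This is trivial if $P_X(K)<\alpha$. Otherwise it suffices to treat polytopes, because when polytopes decrease to $K$, the corresponding functions decrease pointwise to $u$.Take $F_1,F_2$ from Lemma~\ref{lem:split}, and put $s=\sqrt{2\log(6/\alpha)}$. Note that $\sigma(s+1)\le1\le r$. By the lemma and~\eqref{eq:chain}, all points $x\in K$ outside a set of mass $111\alpha+6\alpha(s+1)$ satisfy
\[
F_1^+(x)\le-\theta\qquad\text{and}\qquad F_2^+(x)\le-\sigma s .
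\]
Fix such a point. The median of a convex function of a Gaussian vector is at most its mean \citep{kwapien}. Hence $P(F_1(x+\sigma Z)\le-\theta)\ge1/2$. Since $F_1$ is $1$-Lipschitz, the Gaussian isoperimetric inequality gives
\[
P(F_1(x+\sigma Z)\le0)\ge\Phi(\theta/\sigma)=\Phi(\alpha)\ge1/2+\alpha/3 .
\]
Gaussian concentration gives $P(F_2(x+\sigma Z)>0)\le e^{-s^2/2}=\alpha/6$. So $u(x)\ge1/2+\alpha/6$, which proves~\eqref{eq:majority}.

Now let $U=T_\rho\one_K$ with $\rho=\sqrt{1-\sigma^2}$, so that $U(x/\rho)=u(x)$. Each empirical Hermite coefficient in Algorithm~2 is unbiased and has variance at most $1/n$. Therefore
\[
\E\|\hat U-U\|_2^2\le\rho^{2\ell}+N_\ell/n\le2\alpha^3 .
\]
With probability at least $3/4$ we have $\|\hat U-U\|_2^2\le8\alpha^3$, and then $P_X(|\hat U-U|\ge\alpha/12)\le C\alpha$. By Pinsker's inequality, the laws of $X$ and $X/\rho$ are within $C\sigma^2\sqrt D=C\alpha$ in total variation. So $|\hat U(x/\rho)-u(x)|<\alpha/12$ outside a set of mass $C\alpha$.

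Outside this set and the set in~\eqref{eq:majority}, the algorithm declares the correct label. Its risk is thus at most $C\alpha\sqrt{\log(1/\alpha)}$, which is at most $\eps$ when the constant in the definition of $\alpha$ is small. The bound on samples and time follows from $N_\ell\le(D+1)^\ell$. \qed

\end{document}
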